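\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Common Randomness from Almost Perfectly Correlated Gaussian Sources over a Fixed Finite Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perfectly correlated Gaussian sources provide unlimited common randomness (CR). We determine how this infinity is approached when the correlation $\rho$ is close to one. The terminals have $n$ samples, one use of a fixed finite channel $W$, and no local randomness. Let $\eps^*$ be the least disagreement probability for a key of min-entropy $\log M$, and let $s^2=(1-\rho^2)\,n\,(M^{2/n}-1)$. If $n$ and $M$ are large and $s\le1$ is not exponentially small in $\min\{n,\log M\}$, we prove that $\eps^*=\Theta(s^m)$, with constants depending only on $W$. Without feedback, $m$ is the independence number of the confusability graph of $W$. With noiseless feedback, $m$ is the least number of outputs that meet the support of every input. For fixed $n\ge m$, small $s$ and $M(1-\rho^2)^{(m-1)/2}$ large, the law becomes $s^{mn/(n-m+1)}$, up to a power of $\log(1/s)$. For fixed $n<m$, small $s$ and large $M$, it becomes $\exp(-\Theta(s^{-2}))$. The polynomial converses rest on a dimension-free Gaussian form of Lebesgue's covering theorem, which we prove.
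\end{abstract}

\section{Introduction}
In common randomness (CR) generation, two terminals turn correlated observations into random variables that coincide with high probability. Such a shared key is the resource behind many randomized protocols. A prominent example is identification \cite{AD}, where additional CR increases the achievable rate \cite{AC}. A recent survey is \cite{survey}.

For finite sources without a common part, the CR rate without communication is zero \cite{GK}. Ahlswede and Csisz\'ar \cite{AC} found the CR capacity with rate-limited communication. Labidi, Ezzine, Deppe and Boche \cite{LEDB} treated Gaussian sources with a noisy channel, which enters their formula only through its Shannon capacity. They also pointed out a singularity that finite sources do not have: at correlation $\rho=1$, a single sample gives unlimited CR without any communication. No physical source has $\rho=1$ exactly. It is therefore natural to ask how much of this resource survives for $\rho$ near one, and what a bounded amount of communication adds to it.

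The closest earlier results concern the probability of agreement. Bogdanov and Mossel \cite{BM} bounded it for binary sources without communication. Its trade-off with communication was studied in \cite{CGMS,GR} and, including Gaussian sources, in \cite{GJ}. There, order $(1-\rho^2)k$ bits of communication yield $k$ common bits with constant probability. For Gaussian sources without communication, the basic converse is Borell's inequality \cite{Borell}. Lu \cite{Lu} recently found the sharp asymptotics for large keys at fixed correlation with unlimited samples. To our knowledge, it was not known how fast the \emph{disagreement} probability can vanish when the communication is bounded, even for a single noiseless bit.

We answer this question for every fixed finite channel, with and without feedback. When the number of samples and the key length are large, and the error is not exponentially small in them, the optimal error has order $s^m$. Here $s$ is an explicit noise-to-resolution ratio, and $m$ is a zero-error parameter of the channel in the spirit of Shannon \cite{Shannon}. It is a packing number without feedback and the dual covering number with feedback. The Shannon capacity does not affect the exponent. In this range, $b$ noiseless bits reduce the error from order $s$ to order $s^{2^b}$, and no further. A fixed number of uses of a noisy binary symmetric channel leaves it at order $s$. We also find the exponent for a fixed number of samples and sufficiently long keys.

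For $m=1$ the order of the error is essentially a consequence of Gaussian isoperimetry, because errors occur on the boundaries of the key cells. The new case is $m\ge2$. The sender can then avoid ordinary boundaries, but not the places where $m+1$ cells meet. Lebesgue's covering theorem says that such places exist when the cells have small diameter. Karasev \cite{Karasev} and Matdinov \cite{Matdinov} proved versions for cells of small volume in a cube, with constants depending on the dimension. We need to know how frequent these places are, with no loss in the dimension. This is Theorem \ref{thm:cover}.

Its proof adapts two known ideas to Gaussian space. The first is the analysis of heavy faces from the theory of high-dimensional expanders \cite{KKL,EK}, which was applied to cubical complexes in \cite{DLV}. The second is the method of successive fillings of Gromov \cite{Gromov} and Karasev \cite{Karasev}. The codes use the Poisson functional representation \cite{LE,LA} and the shifted grids of dimension theory \cite{Ostrand}.

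\quad\textit{Paper Outline:} Section \ref{sec:prelim} proves the covering theorem. Section \ref{sec:model} contains the model and the main results. The codes are constructed in Section \ref{sec:direct}, and the converses are proved in Section \ref{sec:converse}. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Logarithms are natural, $|\cdot|$ denotes Euclidean norm or cardinality, and $\gamma$ is the standard Gaussian measure on $\R^n$. All maps are measurable. Two standard Gaussian vectors $G,G'$ are \emph{$r$-correlated} if they are jointly Gaussian with cross-covariance $rI$. We use Nelson's hypercontractive inequality \cite{Nelson} in the following form. In any dimension, for $0\le r<1$ and functions $f,g$ with values in $[0,1]$,
\begin{equation}\label{eq:nelson}
\E[f(G)g(G')]\le\|f\|_{1+r}\|g\|_{1+r}\le\big(\E f(G)\,\E g(G')\big)^{1/(1+r)}.
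\end{equation}

\subsection{A Filling Inequality for Random Gaussian Cubes}
Fix $n\ge1$ and $r\in(0,1)$. The faces of $[0,1]^k$ include its vertices and the cube itself. A facet is a face of dimension $k-1$.

\begin{definition}
A \emph{random $k$-cube} is the cube $[0,1]^k$ with the following data.
\begin{enumerate}
\item Each vertex $v$ carries a standard Gaussian vector $X_v\in\R^n$. These vectors are jointly Gaussian, and vertices at Hamming distance $d$ carry $r^d$-correlated vectors.
\item Each pair $(v,F)$, with $v$ a vertex of the face $F$, carries a countable family of \emph{seeds}. The seeds are standard Gaussian vectors in $\R^n$, independent of each other and of the $X_v$.
\end{enumerate}
A \emph{$k$-cochain} $a$ is an $\mathbb F_2$-valued function of these data that is invariant under the symmetries of the cube. Its norm is $\|a\|=\Pr\{a=1\}$. Cochains that agree almost surely are identified.
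\end{definition}

The data of a face $E$ are the $X_v$ with $v\in E$ and the seeds of the pairs $(v,F)$ with $F\subseteq E$. They make $E$ a random cube. The \emph{coboundary} of a $k$-cochain $a$ is the $(k+1)$-cochain
\[
\delta a(Q)=\sum_{R\text{ a facet of }Q}a(R).
\]
We have $\delta\delta=0$ and $\|\delta a\|\le2(k+1)\|a\|$. A cochain with $\delta a=0$ is a \emph{cocycle}. We may adjoin new independent seeds at any time, since this changes neither norms nor coboundaries.

Choose a vertex $v$ as the origin. Identify each vertex with the set $S$ of coordinates in which it differs from $v$. The Gaussian vectors can then be represented as
\begin{equation}\label{eq:tri}
X_S=\sum_{S'\subseteq S}r^{|S\setminus S'|}(1-r^2)^{|S'|/2}\,\xi_{S'},
\end{equation}
with independent standard Gaussian vectors $\xi_{S'}$. This is the tensor power of the representation for one edge. It is triangular and invertible. We need three facts.

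\textbf{(F1)} If two faces intersect in a face $E$, their data are conditionally independent given the data of $E$. This follows from \eqref{eq:tri} with the origin in $E$.

\textbf{(F2)} If two faces are disjoint and each determines an event of probability at most $p$, then both events occur with probability at most $p^{2/(1+r)}$. Indeed, the faces lie in opposite facets. These facets have independent seeds, and their Gaussian arrays are $r$-correlated after whitening. Average over the seeds and apply \eqref{eq:nelson}.

\textbf{(F3)} Using new seeds, a random $k$-cube $Q$ with a marked vertex $v$ can be extended to a random $(k+1)$-cube $P_v(Q)=Q\times[0,1]$ with bottom facet $Q$. The construction commutes with symmetries. For each face $R\ni v$, the face $R\times[0,1]$ of $P_v(Q)$ equals $P_v(R)$.

To see (F3), define an independent copy $\tilde X$ of the Gaussian array by \eqref{eq:tri}. As $\xi_{S'}$, use a new seed of the pair $(v,F)$, where $F$ is spanned at $v$ by the directions in $S'$. Place $rX+\sqrt{1-r^2}\tilde X$ on the top facet. Each pair $(v',F)$ of $Q$ gives rise to three further pairs in the prism, two for the face $F\times[0,1]$ and one for $F\times\{1\}$. Supply their seeds from three further families of new seeds of $(v',F)$.

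The next lemma is an isoperimetric inequality in codimension $k$. Its constants depend neither on $n$ nor on $r$.

\begin{lemma}\label{lem:fill}
For each $k\ge1$ there is $A_k>0$ such that every $k$-cocycle $a$ with $\|a\|\le e^{-A_k/(1-r)}$ can be written as $a=\delta b$ with $\|b\|\le2^k\|a\|$. A $0$-cocycle of norm less than one is zero.
\end{lemma}
\begin{proof}
A $0$-cocycle takes the same value at both ends of an edge. By (F2), $\|a\|\le\|a\|^{2/(1+r)}$, so $\|a\|\in\{0,1\}$.

Let $k\ge1$. Put $\theta=18^{-(k+1)}$, $\eta_k=1$, and $\eta_j=\theta\eta_{j+1}^2$ for $0\le j<k$. For a $j$-face $F$ of a random $k$-cube $Q$, let
\[
p(F)=\Pr\{a(Q)=1\mid\text{data of }F\}.
\]
By symmetry, this defines one invariant function of a random $j$-cube for each $j\le k$. Call $F$ \emph{heavy} if $p(F)\ge\eta_j$. Call it \emph{critical} if it is heavy and none of its proper faces is heavy. A $k$-cube on which $a=1$ is heavy, so it contains a critical face.

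\emph{Step 1: two critical faces rarely occur together.} Fix distinct faces $F,F'$ of dimension at most $k$ in a random $(k+1)$-cube. We claim that
\begin{equation}\label{eq:two}
\Pr\{F\text{ and }F'\text{ are critical}\}\le\theta\|a\|.
\end{equation}
If one contains the other, the event is empty.

Suppose that they meet in a $j$-face $E$ that is proper in both. On the event in question, $E$ is not heavy. Given the data of $E$, each of $F,F'$ is heavy with probability at most $p(E)/\eta_{j+1}$, by Markov's inequality. By (F1), the probability in \eqref{eq:two} is at most
\[
\eta_{j+1}^{-2}\,\E\big[p(E)^2\mathbf 1\{p(E)<\eta_j\}\big]\le\theta\,\E p(E)=\theta\|a\|.
\]

Suppose finally that they are disjoint. Each is heavy with probability at most $\|a\|/\eta_0$. By (F2), both are heavy with probability at most $\eta_0^{-2}\|a\|^{1+(1-r)/2}$. This is at most $\theta\|a\|$ if $A_k=2\log(1/(\theta\eta_0^2))$. The claim follows.

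\emph{Step 2: halving the cocycle.} For a face $F$, let $v(F)$ be its almost surely unique vertex with the largest $|X_v|$. Define the $(k-1)$-cochain
\[
b_1(R)=\sum_{F\subseteq R,\ F\text{ critical}}a\big(P_{v(F)}(R)\big).
\]
If $b_1(R)=1$, then $a(P_v(R))=1$ for some vertex $v$ of $R$. Hence $\|b_1\|\le2^{k-1}\|a\|$.

Let $Q$ be a random $k$-cube, and suppose that none of the $2^k$ prisms $P_v(Q)$ has two critical faces. If $Q$ has no critical face, then $a(Q)=\delta b_1(Q)=0$. Otherwise $Q$ has exactly one critical face $F$, which is also the only critical face of $P_{v(F)}(Q)$. Thus $a$ vanishes on every facet of this prism that does not contain $F$. The identity $\delta a=0$ on the prism and (F3) give
\[
a(Q)=\sum_{R\text{ a facet of }Q,\ R\supseteq F}a\big(P_{v(F)}(R)\big)=\delta b_1(Q).
\]
A prism has at most $9^{k+1}$ pairs of faces. By \eqref{eq:two},
\[
\|a+\delta b_1\|\le2^k9^{k+1}\theta\|a\|=\|a\|/2.
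\]

\emph{Step 3: iteration.} The cochain $a+\delta b_1$ is again a cocycle satisfying the hypothesis. Repeating the construction with new seeds gives $b_1,b_2,\dots$ with $\|b_i\|\le2^{k-i}\|a\|$ and $\|a+\delta(b_1+\dots+b_i)\|\le2^{-i}\|a\|$. By the Borel--Cantelli lemma, $b=\sum_ib_i$ is almost surely a finite sum. It has the required properties.
\end{proof}

\subsection{A Gaussian Covering Theorem}
Fix a finite set of labels. Consider families $\omega=(\omega_I)$ of cochains of one degree, indexed by all label sets $I$ of one cardinality. Let $\delta$ act on each member, and put
\[
(\partial\omega)_{I'}=\sum_{i\notin I'}\omega_{I'\cup\{i\}},\qquad
\|\omega\|=\sum_I\|\omega_I\|,\qquad
[\omega]=\max_i\sum_{I\ni i}\|\omega_I\|.
\]
For a family indexed by singletons, $\partial\omega$ is the single cochain $\sum_i\omega_{\{i\}}$. We have $\partial\partial=0$ and $\partial\delta=\delta\partial$.

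\begin{lemma}\label{lem:system}
For each $m\ge1$ there are $A'_m,\kappa_m>0$ with the following property. For $0\le k\le m$, let $\omega^k$ be a family of $k$-cochains indexed by the label sets of size $k+1$. Suppose that $\partial\omega^0=1$ and that, for $0\le k<m$,
\[
\partial\omega^{k+1}=\delta\omega^k,\qquad[\omega^k]\le e^{-A'_m/(1-r)}.
\]
Then $\|\omega^m\|\ge\kappa_m$.
\end{lemma}
\begin{proof}
We use induction on $m$. Since $1/(1-r)\ge1$, any factor depending only on $m$ can be absorbed by enlarging $A'_m$. This justifies each use of Lemma \ref{lem:fill} and of the induction hypothesis below.

Apply Lemma \ref{lem:fill} to each cocycle $\delta\omega^{m-1}_I=(\partial\omega^m)_I$. This gives a family $\tilde\omega^{m-1}$ with $\delta\tilde\omega^{m-1}=\delta\omega^{m-1}$ and
\begin{equation}\label{eq:down}
\|\tilde\omega^{m-1}\|\le2^m(m+1)\|\omega^m\|,\qquad
\|\tilde\omega^{m-1}_I\|\le2^{m+1}m\|\omega^{m-1}_I\|.
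\end{equation}
Thus $\omega_I^{m-1}+\tilde\omega_I^{m-1}$ is a cocycle of norm $O_m(\|\omega_I^{m-1}\|)$.

If $m=1$, this cocycle is zero, and $1\le\|\omega^0\|=\|\tilde\omega^0\|\le4\|\omega^1\|$.

If $m\ge2$, write it as $\delta f_I$ with $\|f_I\|=O_m(\|\omega_I^{m-1}\|)$, and set $\tilde\omega^{m-2}=\omega^{m-2}+\partial f$. Then
\[
\delta\tilde\omega^{m-2}=\partial\tilde\omega^{m-1},\qquad
\partial\tilde\omega^{m-2}=\partial\omega^{m-2},\qquad
[\tilde\omega^{m-2}]\le[\omega^{m-2}]+O_m([\omega^{m-1}]).
\]
The induction hypothesis applies to $\omega^0,\dots,\omega^{m-3},\tilde\omega^{m-2},\tilde\omega^{m-1}$. It gives $\|\tilde\omega^{m-1}\|\ge\kappa_{m-1}$, and \eqref{eq:down} finishes the proof.
\end{proof}

Now let $\varphi\in(0,1]$ and $r=\cos\varphi$. Extend the vectors of a random $k$-cube to all points $t\in[0,1]^k$ by
\[
X_t=\sum_{v\in\{0,1\}^k}X_v\prod_{j=1}^k\frac{\sin\big(\varphi(1-|t_j-v_j|)\big)}{\sin\varphi}.
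\]
This is interpolation along a circular arc in each coordinate. Each $X_t$ is standard Gaussian, and $X_t,X_{t'}$ have correlation $\prod_j\cos(\varphi(t_j-t'_j))$.

For an integer $J\ge1$, divide $[0,1]^k$ into $J^k$ equal cubes and take the barycentric subdivision. Call this triangulation $\Delta_J^k$. It has $2^kk!J^k$ simplices of dimension $k$. The extension and the triangulation both respect faces and symmetries. Two vertices of a simplex of $\Delta^m_J$ differ by at most $1/(2J)$ in each coordinate, so their correlation is at least
\begin{equation}\label{eq:mesh}
1-m\varphi^2/(8J^2).
\end{equation}
Given a map $\lambda$ on $\R^n$, label each vertex $t$ by $\lambda(X_t)$. A simplex is \emph{rainbow} if its labels are all distinct.

\begin{theorem}\label{thm:cover}
For each $m\ge1$ there are $A,\kappa>0$ such that the following holds for all $n,J\ge1$ and $\varphi\in(0,1]$. If $\lambda$ has countable range and
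\[
\gamma\{\lambda=i\}\le J^{1-m}e^{-A/\varphi^2}\quad\text{for every }i,
\]
then the expected number of rainbow $m$-simplices of $\Delta_J^m$ is at least $\kappa$.
\end{theorem}
\begin{proof}
Merging labels creates no rainbow simplex. By merging a tail of small measure, we may assume that the range is finite.

For $|I|=k+1$, let $\omega^k_I$ be the parity of the number of $k$-simplices of $\Delta^k_J$ with label set $I$. This is a $k$-cochain, and $\partial\omega^0=1$.

The identity $\partial\omega^{k+1}=\delta\omega^k$ is the double count in Sperner's lemma. A $(k+1)$-simplex has an odd number of facets labelled by $I$ exactly when it is rainbow and its label set contains $I$. In the sum over all $(k+1)$-simplices, interior facets are counted twice and boundary facets once.

A union bound over simplices and their vertices gives, for $k<m$,
\[
[\omega^k]\le2^k(k+1)!\,J^k\max_i\gamma\{\lambda=i\}\le2^mm!\,e^{-A/\varphi^2}.
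\]
Since $1-r\ge\varphi^2/3$, Lemma \ref{lem:system} applies if $A$ is large enough in terms of $m$. The expected number of rainbow $m$-simplices is at least $\|\omega^m\|\ge\kappa_m$.
\end{proof}

\section{System Model, Definitions and Main Results}\label{sec:model}
\subsection{System Model}
Terminals $A$ and $B$ observe $\rho$-correlated standard Gaussian vectors $X,Y\in\R^n$, respectively. These are $n$ independent samples of a normalized bivariate Gaussian source. We assume $0\le\rho<1$ and write $\sigma^2=1-\rho^2$.

Terminal $A$ has one use of a channel $W$ with finite input alphabet $\mathcal T$ and finite output alphabet $\mathcal Z$. The channel noise is independent of the source. A block of several uses counts as one larger channel. In contrast to \cite{LEDB}, this block does not grow with $n$.

As in \cite{AC,LEDB}, a protocol consists of deterministic maps $\Lambda,\Phi,\Psi$. Terminal $A$ sends $\Lambda(X)$, Terminal $B$ receives $Z$, and they output
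\[
K=\Phi(X),\qquad L=\Psi(Y,Z),
\]
with values in a countable set. In the model \emph{with feedback}, Terminal $A$ also learns $Z$ and outputs $K=\Phi(X,Z)$.

\subsection{Definitions and Main Results}
We measure the key by its min-entropy, as in \cite{CGMS,GR,GJ}. Shannon entropy is unsuitable when the key alphabet is unrestricted, because an event of arbitrarily small probability could carry unlimited entropy.

\begin{definition}
For real $M>1$, let $\eps^*(n,M,\rho)$ be the infimum of $\Pr\{K\ne L\}$ over all protocols with $\max_k\Pr\{K=k\}\le1/M$. Put
\[
s=\sqrt{(1-\rho^2)\,n\,(M^{2/n}-1)},\qquad N=\min\{n,\log M\}.
\]
\end{definition}

\begin{definition}
The support of an input $t$ is $\{z:W(z|t)>0\}$. Let $\alpha(W)$ be the largest number of inputs with pairwise disjoint supports. A \emph{transversal} is a set of outputs that meets every support. Let $\tau(W)$ be the least size of a transversal. Set
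\[
m=\alpha(W)\ \text{ without feedback},\qquad m=\tau(W)\ \text{ with feedback}.
\]
\end{definition}

All statements below hold in both models, with the corresponding value of $m$.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $W$, such that
\[
c\,s^m\le\eps^*(n,M,\rho)\le C\,s^m
\]
whenever $N\ge C$ and $e^{-N/(10m)}\le s\le1$. For integer $M$, the upper bound is achieved with $K$ exactly uniform on $M$ values.
\end{theorem}

Let $M^*(n,\rho,\eps)=\sup\{M:\eps^*(n,M,\rho)\le\eps\}$. Inverting Theorem \ref{thm:main} shows how the CR becomes infinite as $\rho\to1$.

\begin{corollary}\label{cor}
There are $c',C',\eps_0>0$, depending only on $W$, with the following property. For each $\eps\in(0,\eps_0)$ there are $n_0$ and $\rho_0<1$ such that, for all $n\ge n_0$ and $\rho\in[\rho_0,1)$,
\[
\frac n2\log\Big(1+\frac{c'\eps^{2/m}}{n(1-\rho^2)}\Big)\le\log M^*(n,\rho,\eps)\le\frac n2\log\Big(1+\frac{C'\eps^{2/m}}{n(1-\rho^2)}\Big).
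\]
\end{corollary}
\begin{proof}
We have $\log M=\frac n2\log(1+s^2/(n\sigma^2))$. For fixed $s$, it follows that $N\to\infty$ as $n\to\infty$ and $\sigma\to0$, at any relative speed. Apply Theorem \ref{thm:main} with $s=(\eps/C)^{1/m}$ and with $s=(2\eps/c)^{1/m}$, and use that $\eps^*$ is nondecreasing in $M$.
\end{proof}

In particular, for a fixed channel and a small fixed error, the CR rate is of constant order when $1-\rho$ is of order $1/n$. It diverges when $1-\rho=o(1/n)$. With a bounded number of samples, a different exponent appears.

\begin{theorem}\label{thm:fixed}
Fix $n$. There are $c,C>0$, depending only on $n$ and $W$, such that the following hold for $M\ge C$ and $s\le1/2$.
\begin{enumerate}
\item[(a)] If $n\ge m$ and $M\sigma^{m-1}\ge C$, then
\[
c\,s^{\frac{mn}{n-m+1}}\le\eps^*(n,M,\rho)\le C\Big(s\sqrt{\log(1/s)}\Big)^{\frac{mn}{n-m+1}}.
\]
\item[(b)] If $n<m$, then $c\,e^{-C/s^2}\le\eps^*(n,M,\rho)\le C\,e^{-c/s^2}$.
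\end{enumerate}
\end{theorem}

\begin{remark}
For $\ell$ uses of $W$ without feedback, $m=\alpha(W^{\otimes\ell})$ is the size of the largest zero-error code of length $\ell$. With causal feedback, regard each feedback strategy as an input of one finite channel. A set $H\subseteq\mathcal Z^\ell$ is a transversal of this channel exactly when the first letters whose sections of $H$ are transversals for $\ell-1$ uses form a transversal of $W$. By induction, $m=\tau(W)^\ell$.

For example, consider the ternary channel whose output is uniform on the two letters different from the input. Its zero-error capacity vanishes, even with feedback \cite{Shannon}. Nevertheless, feedback raises $m$ from $1$ to $2^\ell$.
\end{remark}

In the proofs, $c$ and $C$ may change from line to line. They depend only on $W$ for Theorem \ref{thm:main}, and only on $n$ and $W$ for Theorem \ref{thm:fixed}. In the latter we may assume $M^{2/n}\ge2$, so that
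\begin{equation}\label{eq:sfixed}
s/\sqrt n\le\sigma M^{1/n}\le\sqrt2\,s<1.
\end{equation}

\section{Direct Proof of Theorems \ref{thm:main} and \ref{thm:fixed}}\label{sec:direct}
The codes use the channel only through a \emph{veto property}. There are $q$ options. Terminal $A$ may veto any $m-1$ or fewer of them, and both terminals then learn the same option, which is not vetoed.

Without feedback, the options are $q=m$ inputs with disjoint supports, and $A$ sends one that is not vetoed. With feedback, the options are the $q=|\mathcal Z|$ outputs. Fewer than $\tau(W)$ outputs do not form a transversal, so $A$ can send an input that never produces them.

\subsection{Many Samples}
Rounding $M$ up changes $s$ by at most a constant factor, so we assume that $M$ is an integer.

\textbf{Code Construction:} Define $R$ and $\nu$ by $nR=\log M+4N$ and $1/\nu=e^{2R}-1$. For $H\ge\log M$, the derivative of $\log(e^{2H/n}-1)$ is at most $2/n+1/H\le3/N$. Hence
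\begin{equation}\label{eq:nu}
n\sigma^2/\nu\le e^{12}s^2.
\end{equation}
Let $p_x$ be the density of $\mathcal N(x,\nu I)$. Take a Poisson process $\{(U_i,t_i)\}$ on $\R^n\times(0,\infty)$ with Lebesgue intensity. Let $\Pi(x)$ be the index that minimizes the score $t_i/p_x(U_i)$. Let $g(x)$ be the logarithm of the ratio of the second smallest score to the smallest. Generate an independent copy $(\Pi_z,g_z)$ for each option $z$.

\textbf{Encoder:} Terminal $A$ vetoes the $m-1$ options with the smallest gaps $g_z(X)$. If option $z$ results, its raw key is $K_0=(z,\Pi_z(X))$.

\textbf{Decoder:} Terminal $B$ forms $L_0=(z,\Pi_z(Y))$.

\textbf{Error Analysis:} Fix $x\ne y$ and put $d=|x-y|/\sqrt\nu$. By the mapping theorem, the ordered scores $S_1<S_2<\cdots$ at $x$ form a unit-rate Poisson process. The corresponding points $U$ are independent marks with density $p_x$. Put $G_i=\log(S_i/S_1)$ for $i\ge2$. Then $g(x)=G_2$ is exponential with mean one, and the points $G_i$ have mean intensity $e^u\,du$ on $(0,\infty)$.

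Up to a common factor, the scores at $y$ are $S_ie^{-d\zeta_i}$. Here the $\zeta_i$ are independent standard normal variables, independent of the $S_i$. Thus $\Pi(y)\ne\Pi(x)$ requires $d(\zeta_i-\zeta_1)\ge G_i$ for some $i\ge2$. Since $g(x)\le G_i$, we obtain for $d\le1$
\[
\E\big[g(x)^{m-1}\mathbf 1\{\Pi(x)\ne\Pi(y)\}\big]\le\int_0^\infty u^{m-1}e^{u-u^2/(4d^2)}\,du\le Cd^m.
\]
For $d>1$ the left side is at most $(m-1)!\le Cd^m$.

If $z$ is not vetoed, then $m-1$ other gaps are at most $g_z(x)$. Given the process for $z$, this has probability at most $\binom{q-1}{m-1}g_z(x)^{m-1}$. Sum over $z$ and average over the source. The coordinates of $X-Y$ have variance $2(1-\rho)\le2\sigma^2$. By \eqref{eq:nu}, on average over the codes,
\begin{equation}\label{eq:raw}
\Pr\{K_0\ne L_0\}\le C\nu^{-m/2}\,\E|X-Y|^m\le Cs^m.
\end{equation}

\textbf{Uniformity:} Let $\mu(X)$ be the $\gamma$-measure of the cell of $\Pi$ containing $X$. Put $\bar p=\int p_x\,d\gamma(x)$, $U=U_{\Pi(X)}$ and $\imath=\log(p_X(U)/\bar p(U))$. For every $u$, the function $x\mapsto p_x(u)/\bar p(u)$ has $\gamma$-integral one. Summing over the cells gives $\E[e^\imath\mu(X)]\le1$.

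Averaged over the code, $U$ has density $p_X$ given $X$. Thus $\imath$ is a Gaussian information density with mean $nR$, and
\[
\E e^{-(\imath-nR)/10}=\Big(1-\frac{1-e^{-2R}}{100}\Big)^{-n/2}\le e^{N/10},
\]
because $n(1-e^{-2R})\le\min\{n,2nR\}\le10N$. Markov's inequality now yields
\begin{equation}\label{eq:big}
\Pr\{\mu(X)>e^{-N}/M\}\le\Pr\{e^\imath\mu(X)>e^N\}+\Pr\{\imath<nR-2N\}\le2e^{-N/10}.
\end{equation}

Call a value of $K_0$ small if its probability is at most $e^{-N}/M$. Let $\pi_0$ be the total probability of the other values. The probability of a value is at most the measure of its cell. By \eqref{eq:raw}, \eqref{eq:big} and $e^{-N/10}\le s^m$, some deterministic code satisfies $\Pr\{K_0\ne L_0\}+\pi_0\le Cs^m$.

Pack the small values, one after another, into $M$ bins of capacity $1/M$. If some small value fits nowhere, every bin already holds at least $(1-e^{-N})/M$. The unpacked values therefore have total probability at most $\pi_0+e^{-N}$.

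Each terminal outputs the bin of its raw key if that key is packed. Otherwise $B$ outputs any bin, while $A$ divides the unpacked event so as to fill every bin exactly. This is possible because the observation of $A$ has an atomless law. Then $K$ is uniform and $\Pr\{K\ne L\}\le Cs^m$. This proves the upper bound in Theorem \ref{thm:main}.

\subsection{A Fixed Number of Samples}
Number the options $1,\dots,q$. In $\R^k$, let grid $z$ consist of the cubes of side $h$ shifted by $(zh/q)(1,\dots,1)$. Call a point \emph{unsafe} for grid $z$ if its distance to a wall of that grid is less than $h/(2q)$. Each coordinate makes the point unsafe for at most one grid. A point is therefore unsafe for at most $k$ grids.

Suppose first that $n<m$. Take $k=n$ and $h=M^{-1/n}$. Terminal $A$ vetoes the grids for which $X$ is unsafe. Each terminal outputs the option together with the cube containing its observation. Every key has probability at most $h^n=1/M$. By \eqref{eq:sfixed}, the error is at most $\Pr\{|X-Y|\ge h/(2q)\}\le Ce^{-c/s^2}$. This is the upper bound in (b).

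Now suppose that $n\ge m$.

\textbf{Code Construction:} Fix unit vectors $e_{i,j}\in\R^n$ for $1\le i\le m$ and $1\le j\le n$, any $n$ of which are linearly independent. For $D>0$ and independent shifts $u_{i,j}$ uniform on $[0,D]$, define
\[
\Gamma_i(x)=\Big(\Big\lfloor\frac{\langle e_{i,j},x\rangle+u_{i,j}}D\Big\rfloor\Big)_{j\le n},\qquad
d_i(x)=\min_j\operatorname{dist}\big(\langle e_{i,j},x\rangle+u_{i,j},D\mathbb Z\big).
\]
The function $d_i$ is $1$-Lipschitz, and $|x-y|<d_i(x)$ implies $\Gamma_i(x)=\Gamma_i(y)$. Put
\[
f(x)=(d_i(x)-d_m(x))_{i<m}\in\R^{m-1},
\]
and use the $q$ grids in $\R^{m-1}$. For a grid cube $Q$ with centre $(b_1,\dots,b_{m-1})$, set $b_m=0$ and let $i(Q)$ maximize $b_i$. Then
\begin{equation}\label{eq:deep}
f(x)\in Q\quad\Longrightarrow\quad d_{i(Q)}(x)\ge\max_id_i(x)-h.
\end{equation}

\textbf{Encoder and Decoder:} Terminal $A$ vetoes the grids for which $f(X)$ is unsafe. With option $z$, it outputs $(z,Q,\Gamma_{i(Q)}(X))$, where $Q$ is the cube of grid $z$ containing $f(X)$. Terminal $B$ applies the same output rule to $Y$.

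\textbf{Error Analysis:} By \eqref{eq:deep}, the keys agree if $|X-Y|<h/(4q)$ and $\max_id_i(X)>2h$. Averaging over the shifts shows that, for some fixed shifts,
\begin{equation}\label{eq:fixederr}
\Pr\{K\ne L\}\le\Pr\{|X-Y|\ge h/(4q)\}+(4nh/D)^m.
\end{equation}

A cell of $\Gamma_i$ has diameter at most $CD$. It splits into at most $C$ pieces, on each of which every $d_{i'}$ is affine with gradient $\pm e_{i',j}$ for some $j$. On such a piece, $f$ is affine of rank $m-1$, and its linear part belongs to a fixed finite set. The part of the cell on which $f\in Q$ therefore has volume at most $C_0h^{m-1}D^{n-m+1}$, where $C_0$ depends only on $n$ and $m$. This also bounds the probability of each key.

Take $h=C_1\sigma\sqrt{\log(1/s)}$, with $C_1$ so large that the first term in \eqref{eq:fixederr} is at most $Cs^{mn}$. Choose $D$ so that $C_0h^{m-1}D^{n-m+1}=1/M$. Then $h/D=(C_0Mh^n)^{1/(n-m+1)}$. With \eqref{eq:sfixed} and \eqref{eq:fixederr}, this gives the upper bound in (a).

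\section{Converse Proof of Theorems \ref{thm:main} and \ref{thm:fixed}}\label{sec:converse}
Fix a protocol with $\max_k\Pr\{K=k\}\le1/M$ and error probability $\eps$. Let $w$ be the least positive entry of $W$. To treat both models together, write $\Phi(x,z)=\Phi(x)$ when there is no feedback.

\subsection{From Rainbow Simplices to Errors}
Say that $x$ and $x'$ \emph{conflict} if some output $z$ lies in the supports of both $\Lambda(x)$ and $\Lambda(x')$, and $\Phi(x,z)\ne\Phi(x',z)$.

\begin{lemma}\label{lem:conflict}
If $X'$ and $X''$ are $\rho'$-correlated with $\rho'\ge1-\sigma^2$, they conflict with probability at most $2\eps/w$.
\end{lemma}
\begin{proof}
We have $2\rho^2\le1+\rho'$. With an independent standard Gaussian vector $G$, put
\[
Y'=\frac{\rho}{1+\rho'}(X'+X'')+\sqrt{1-\frac{2\rho^2}{1+\rho'}}\;G.
\]
This vector is $\rho$-correlated with each of $X'$ and $X''$. Let $e(x,y)$ be the error probability given the observations $x,y$. In a conflict at output $z$, the value $\Psi(Y',z)$ differs from one of the two keys. Hence $e(X',Y')+e(X'',Y')\ge w$ on that event. The expectation of this sum is $2\eps$.
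\end{proof}

Without feedback, define $\lambda(x)=\Phi(x)$. With feedback, fix a transversal of size $m$. Let $z(x)$ be its first element in the support of $\Lambda(x)$, and define $\lambda(x)=\Phi(x,z(x))$. In both cases,
\begin{equation}\label{eq:mass}
\gamma\{\lambda=i\}\le\frac1{wM}\quad\text{for all }i.
\end{equation}
Moreover, \emph{any $m+1$ points with distinct labels contain a conflicting pair}. Without feedback, two of their inputs have intersecting supports, because $m=\alpha(W)$. With feedback, two of them have the same $z(x)$.

The number of samples enters through a localization. Let $\beta\in(0,1]$, and let $V$ be a standard Gaussian vector in $\R^n$. The density of $\mathcal N(\sqrt{1-\beta^2}\,v,\beta^2I)$ with respect to $\gamma$ is at most $\beta^{-n}e^{|v|^2/2}$. For $|v|^2\le2n$, it is therefore at most
\begin{equation}\label{eq:B}
B(\beta)=\begin{cases}(e/\beta)^n,&\beta<1,\\1,&\beta=1.\end{cases}
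\end{equation}
By Markov's inequality, $\Pr\{|V|^2\le2n\}\ge1/2$.

\begin{lemma}\label{lem:conv}
Let $A$ be as in Theorem \ref{thm:cover}. Suppose that $\beta,\varphi\in(0,1]$ and an integer $J\ge1$ satisfy
\begin{equation}\label{eq:cond}
\sqrt m\,\beta\varphi\le\sigma J,\qquad\frac{B(\beta)}{wM}\le J^{1-m}e^{-A/\varphi^2}.
\end{equation}
Then $\eps\ge cJ^{-m}$, where $c>0$ depends only on $W$.
\end{lemma}
\begin{proof}
Take the field $X_t$ of Theorem \ref{thm:cover}, independent of $V$, and put $X'_t=\sqrt{1-\beta^2}\,V+\beta X_t$. Label each vertex $t$ of $\Delta^m_J$ by $\lambda(X'_t)$. For $|v|^2\le2n$, the map $x\mapsto\lambda(\sqrt{1-\beta^2}\,v+\beta x)$ satisfies the hypothesis of Theorem \ref{thm:cover}, by \eqref{eq:mass}--\eqref{eq:cond}. The expected number of rainbow $m$-simplices is thus at least $\kappa/2$.

Without conditioning on $V$, every $X'_t$ is standard Gaussian. By \eqref{eq:mesh}, two vertices of a simplex have correlation at least $1-m\beta^2\varphi^2/(8J^2)\ge1-\sigma^2$. Every rainbow $m$-simplex contains a conflicting pair. Lemma \ref{lem:conflict} gives
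\[
\frac\kappa2\le2^mm!\,J^m\binom{m+1}2\frac{2\eps}w.\qedhere
\]
\end{proof}

\subsection{Many Samples}
Take $\beta=\min\{1,e^2M^{-1/n}\}$. If $\log M\le2n$, then $\beta=1$ and $N\le\log M\le2N$. Otherwise $N=n$ and $B(\beta)=Me^{-n}$. In both cases,
\[
B(\beta)/M\le e^{-N},\qquad s\le C\sigma\sqrt N/\beta.
\]
Set $\varphi=\sqrt{4A/N}$, which is at most one for large $N$. Set $J=\lceil\sqrt m\,\beta\varphi/\sigma\rceil$, so that the first condition in \eqref{eq:cond} holds. Since $s\le1$, we have $J\le C/s$. Since $s\ge e^{-N/(10m)}$,
\[
J^{1-m}e^{-A/\varphi^2}\ge c\,e^{-N/10-N/4}\ge e^{-N}/w
\]
for $N$ large in terms of $W$. Lemma \ref{lem:conv} gives $\eps\ge cs^m$. This completes the proof of Theorem \ref{thm:main}.

\subsection{A Fixed Number of Samples}
For (a), let $C_2=(e\sqrt m)^ne^A/w$ and take
\[
\varphi=1,\qquad J=\Big\lceil\Big(\frac{C_2}{M\sigma^n}\Big)^{\frac1{n-m+1}}\Big\rceil,\qquad\beta=\frac{\sigma J}{\sqrt m}.
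\]
By \eqref{eq:sfixed}, the number being rounded is at least one, and $J\le Cs^{-n/(n-m+1)}$. Also
\[
\beta\le2\big(C_2/(M\sigma^{m-1})\big)^{1/(n-m+1)}\le1
\]
when $M\sigma^{m-1}$ is large enough. Both conditions in \eqref{eq:cond} hold by construction. Lemma \ref{lem:conv} gives the lower bound in (a).

For (b), take $\beta=e\,(2|\mathcal Z|/(wM))^{1/n}$. For large $M$ we have $\sigma\le\beta<1$, by \eqref{eq:sfixed}. Let $P$ be the law of the source, and let $P'$ be the law with $\rho$ replaced by $\rho'=\sqrt{1-\beta^2}$. Consider the event
\[
\mathcal E=\{\lambda(X)\ne\Psi(Y,z)\text{ for all }z\in\mathcal Z\}.
\]
On $\mathcal E$ the protocol errs with conditional probability at least $w$, so $P(\mathcal E)\le\eps/w$. Under $P'$, given $Y=y$ with $|y|^2\le2n$, each label has probability at most $B(\beta)/(wM)=1/(2|\mathcal Z|)$. Hence $P'(\mathcal E)\ge1/4$.

Since $0\le\rho-\rho'\le\beta$, the relative entropy satisfies
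\[
D(P'\|P)=\frac n2\Big(\frac{\beta^2+(\rho-\rho')^2}{\sigma^2}-1-\log\frac{\beta^2}{\sigma^2}\Big)\le\frac{n\beta^2}{\sigma^2}\le\frac C{s^2}.
\]
The data processing inequality gives $\frac14\log(w/\eps)-\log2\le C/s^2$. This is the lower bound in (b), and the proof of Theorem \ref{thm:fixed} is complete.

\section{Conclusion}\label{sec:concl}
We described the passage from finite to infinite CR for Gaussian sources assisted by a fixed finite channel. For a small fixed error $\eps$, many samples and correlation near one, the optimal key length is
\[
\frac n2\log\Big(1+\frac{\Theta(\eps^{2/m})}{n(1-\rho^2)}\Big),
\]
where $m=\alpha(W)$ without feedback and $m=\tau(W)$ with feedback. The exponent has a topological origin. The channel lets the sender avoid $m-1$ walls at once, while every partition into small cells has many places where $m+1$ cells meet.

We have not determined the leading constants, their dependence on a growing channel, or the logarithmic factor in Theorem \ref{thm:fixed}(a). Protocols with local randomness, or with messages from $B$ that depend on its source, are not covered.

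\end{document}
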